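# How Many Layers Does In-Context Least Squares Need? Exact Optima and the Price of Narrow Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep linear transformers can solve least squares in context much faster than gradient descent. However, the best error at a given depth has not been identified, and the depth needed for condition number $\kappa$ has been known only up to constant factors. We show that: (1) With no assumption on the conditioning, the optimal worst-case risk of $L$ layers is exactly $9^{-L}$, whatever the weights, width and number of heads. One head with no extra width attains it. The same weights globally minimize the training loss of an explicit task distribution at every depth. (2) The optimal depth for relative error $\varepsilon$ is $\log_9\kappa+\log_3\log(1/\varepsilon)+O(1)$. We determine it to within one layer, using one head, one extra feature block and complex step sizes. (3) Without the extra block, accuracy is exponentially more expensive for a class of networks that contains GD++ and all diagonal parameterizations. Once $\log(1/\varepsilon)\gg(\log\log\kappa)^2$, the second term becomes $\Theta(\log(1/\varepsilon))$, until the base of the first term has fallen from $9$ to $27/4$. To our knowledge, this is the first depth lower bound for such networks that exceeds the one given by their polynomial degree.

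## 1 Introduction

Linear regression is the standard test case for in-context learning (Garg et al., 2022), and linear attention is the standard model for analyzing it. For one layer the optimum is known: it is a step of preconditioned gradient descent (Ahn et al., 2023; Mahankali et al., 2024; Zhang et al., 2024). Deeper models also transform the features. The resulting algorithm, GD++ (von Oswald et al., 2023), reaches error $\varepsilon$ in $O(\log\kappa+\log\log(1/\varepsilon))$ layers (Vladymyrov et al., 2024), and $\Omega(\log\kappa)$ layers are necessary (Gatmiry et al., 2024b).

These results leave the optimum of a deep model undetermined. Ahn et al. (2023) find critical points of GD++ type but do not show that they are global minima. A constant factor in depth is also a large gap, since it changes the solvable condition number by a power. We therefore ask:

> ***Q:** What is the best that $L$ layers of linear attention can do on least squares, and how wide must they be to do it?*

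The answer depends on whether a layer may *overshoot*, that is, shrink the large singular values of the features past zero. Overshooting raises the gain per layer from $27/4$ to $9$, but it erases the features at some eigenvalues. Our contributions describe when this loss matters.

⋄ **Exact optima at every depth (§3).** GD++ with both step sizes equal to $\frac43 9^\ell$ in layer $\ell$ is minimax optimal among all linear attention networks. It is also an exact global minimizer of the training loss for covariances with arcsine spectrum. For large square Gaussian designs it is optimal up to a factor $1+3^{-L}$.

⋄ **Optimal depth to within one layer (§4).** A second feature block lets the singular values pass around zero in the complex plane. With this block, $L+1$ single-head layers match every $L$-layer network, for each $\kappa$.

⋄ **A depth–width separation (§5).** Consider networks with no extra width whose value matrices are aligned in the sense of Definition 1. They need $\Omega(\min\{\log(1/\varepsilon),\log\kappa\})-O((\log\log\kappa)^2)$ layers beyond $\log_9\kappa$. At high accuracy we obtain their sharp constant.

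### 1.1 Related Work

**Optimal weights for in-context regression.** Beyond one layer, Ahn et al. (2023) identify a global optimum for a restricted two-layer model, and Gatmiry et al. (2024a) do so for looped models. Both results concern models that update only the labels. Our optima are over all weights, widths and head counts.

**Depth and polynomial degree.** Fu et al. (2024) and Giannou et al. (2024) implement Newton's iteration with transformers. Gatmiry et al. (2024b) obtain their lower bound from degree growth and Chebyshev approximation, and our lower bounds in §3–4 are exact forms of that argument. Li et al. (2025) derive the feature and label recursions for scalar weights and count their degree. We use both in §2. Degree also determines the depth needed to represent certain polynomial targets exactly (arXiv:2612.06913). None of these arguments distinguishes narrow networks from wide ones.

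**Polynomial iterations.** The extremal polynomials that we use are classical in worst-case (Nemirovsky, 1992) and average-case (Pedregosa and Scieur, 2020) optimization. Our task is to realize them with logarithmically many attention layers. Pan and Schreiber (1991) use nested Chebyshev polynomials to accelerate Newton's inversion. The factor $27/4$ is that of the scaled Newton–Schulz iteration of Chen and Chow (2014), which is the best composition of cubics for orthogonalization (Amsel et al., 2025). That optimality does not transfer to regression, where the label updates can compensate for erased features.

## 2 Problem Setup and Preliminaries

We write $T_k$ for the Chebyshev polynomial of degree $k$, $u_+=\max\{u,0\}$, and
$$k_L=(3^L-1)/2 .$$
Norms are Euclidean or spectral, and $\log$ is natural. The letters $c,C$ denote positive absolute constants whose values may change.

### 2.1 In-context Regression and Linear Attention

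**Prompt.** Let $X\in\mathbb R^{n\times d}$, $y=Xw$ and $\Sigma=X^\top X$, and let $x\in\mathbb R^d$ be the query. At width $D\ge d+1$, the prompt is padded with $D-d-1$ zero columns:
$$Z_0=\begin{bmatrix}X&0&y\\ x^\top&0&0\end{bmatrix}\in\mathbb R^{(n+1)\times D}.$$
A network is *narrow* if $D=d+1$.

**Architecture.** Let $M=\mathrm{diag}(I_n,0)$. Each layer has finitely many heads $h$, with arbitrary weights $Q_{\ell h},V_{\ell h}\in\mathbb R^{D\times D}$:
$$Z_{\ell+1}=Z_\ell+\sum_h Z_\ell Q_{\ell h}Z_\ell^\top MZ_\ell V_{\ell h},\qquad \ell=0,\dots,L-1. \tag{1}$$
As in Ahn et al. (2023), the prediction is $f=-[Z_L]_{n+1,D}$.

**Lemma 1.** *We have $f=x^\top\hat w$, where $\hat w$ is a polynomial of degree at most $k_L$ in the entries of $(\Sigma,X^\top y,y^\top y)$.*

**Error measures.** The *worst-case risk* makes no assumption on the conditioning:
$$\mathcal R(f)=\sup_{\|X\|\le1,\ \|w\|\le1}\ \mathbb E_{x\sim N(0,\Sigma)}(f-x^\top w)^2 .$$
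The *relative error* $\mathcal E_\kappa(f)$ is the supremum of $\|\hat w-w\|/\|w\|$ over the prompts in which the nonzero eigenvalues of $\Sigma$ lie in $[1/\kappa,1]$, $w$ lies in the range of $\Sigma$, and $0<\|w\|\le1$. Unless stated otherwise, our results hold for all $n,d\ge1$.

### 2.2 The GD++ Recursion

GD++ is the narrow single-head network with $Q_\ell=\mathrm{diag}(I_d,0)$ and $V_\ell=-\mathrm{diag}(a_\ell I_d,b_\ell)$. Define polynomials in $\lambda$ by $p_0=r_0=1$ and
$$G_\ell=\lambda p_\ell^2,\qquad p_{\ell+1}=(1-a_\ell G_\ell)\,p_\ell,\qquad r_{\ell+1}=(1-b_\ell G_\ell)\,r_\ell. \tag{2}$$
Substituting into (1) gives, by induction,
$$Z_\ell=\begin{bmatrix}Xp_\ell(\Sigma)&Xr_\ell(\Sigma)w\\ x^\top p_\ell(\Sigma)&x^\top(r_\ell(\Sigma)-I)w\end{bmatrix},\qquad\text{so that}\qquad w-\hat w=r_L(\Sigma)w. \tag{3}$$
These are the feature and label propagations of Li et al. (2025, Proposition 1 and Lemma 1).

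## 3 Global Optima of Multi-layer Linear Attention

The *Chebyshev network* is GD++ with $a_\ell=b_\ell=\frac43 9^\ell$. By the triple-angle formula, its residual is a Dirichlet kernel:
$$r_L(\sin^2\theta)=\frac{\sin(3^L\theta)}{3^L\sin\theta}. \tag{4}$$

**Theorem 1.** *Every $L$-layer network has $\mathcal R(f)\ge9^{-L}$. The Chebyshev network attains equality.*

For comparison, $L$ steps of gradient descent have risk at least $(2L+1)^{-2}$. The next result shows that the same weights are optimal on average.

**Theorem 2.** *Let $\mathcal L(f)=\mathbb E(f-x^\top w)^2$, and let $\mathcal L^\star_L$ be its infimum over all $L$-layer networks.*

*(a) Let $n\ge d$ and $X=U\,\mathrm{diag}(\sin\theta_1,\dots,\sin\theta_d)\,O^\top$, with $\theta_j$ i.i.d. uniform on $[0,\pi/2]$. Here $U$ and $O$ have orthonormal columns and any joint law independent of $\theta$. Given $X$, draw $w\sim N(0,\Sigma^{-1})$ and $x\sim N(0,\Sigma)$ independently. Then $\mathcal L_L^\star=d\cdot3^{-L}$, and the Chebyshev network is a global minimizer.*

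*(b) Let $n=d$, let $X$ have i.i.d. $N(0,1/d)$ entries, and let $w\sim N(0,I/d)$ and $x\sim N(0,I)$, all independent. Let $f_L$ be the Chebyshev network with its step sizes divided by $4$. Then*
$$\frac2{3^L+1}\ \le\ \liminf_{d\to\infty}\mathcal L_L^\star\ \le\ \lim_{d\to\infty}\mathcal L(f_L)=\frac{2\cdot3^L-1}{9^L}.$$

Both theorems are proved in Appendix A. The optimal weights do not depend on $L$, so every prefix of the Chebyshev network is optimal for its own depth.

This network does not whiten the features. The factor $1-a_\ell G_\ell$ ranges over $[-1/3,1]$, so each layer erases some directions. Since $a_\ell=b_\ell$, it erases the label residual in those same directions.

## 4 Optimal Depth for a Given Condition Number

By (4), the Chebyshev network has $\mathcal E_\kappa\le\sqrt\kappa\,3^{-L}$. This is optimal in $\kappa$, but each additional digit of accuracy costs a constant number of layers. One extra feature block removes this cost. Define
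$$L_0(\kappa,\varepsilon)=\left\lceil\log_3\left(1+\frac{2\,\mathrm{arcosh}(1/\varepsilon)}{\mathrm{arcosh}\frac{\kappa+1}{\kappa-1}}\right)\right\rceil .$$
For $\kappa\ge2$ and $\varepsilon\le1/4$, this equals $\log_9\kappa+\log_3\log(1/\varepsilon)+O(1)$.

**Theorem 3.** *Let $\kappa>1$ and $0<\varepsilon<1$. Every network with $\mathcal E_\kappa(f)\le\varepsilon$ has at least $L_0(\kappa,\varepsilon)$ layers. A single-head network of width $2d+1$ achieves this error with $L_0(\kappa,\varepsilon)+1$ layers.*

The proof is in Appendix B. The two blocks store the real and imaginary parts of complex features, so a layer acts by $G\mapsto G|1-aG|^2$ with $a\in\mathbb C$. The optimal Chebyshev update has one real root and two nonreal roots, so it has exactly this form.

## 5 The Price of Narrow Tokens

### 5.1 Accuracy Costs Exponentially More Without the Extra Block

**Definition 1.** A narrow network is *aligned* if its value matrices have the form
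$$V_{\ell h}=\begin{bmatrix}B_{\ell h}&0\\ *&\delta_{\ell h}\end{bmatrix}$$
and the $d\times d$ blocks $B_{\ell h}$ share a real left eigenvector. The matrices $Q_{\ell h}$ and the number of heads are unrestricted.

This class contains GD++, the diagonal model of Vladymyrov et al. (2024), and the preconditioned critical points of Ahn et al. (2023). Let $L_{\rm al}(\kappa,\varepsilon)$ be the least depth of an aligned network with $\mathcal E_\kappa\le\varepsilon$.

**Theorem 4.** *For all $\kappa\ge16$ and $0<\varepsilon\le1/4$,*
$$L_{\rm al}\le\min\Big\{\log_9\kappa+\log_3\tfrac1\varepsilon,\ \ \log_{27/4}\kappa+\log_2\log\tfrac1\varepsilon\Big\}+C, \tag{5}$$
$$L_{\rm al}\ge\log_9\kappa+c\min\Big\{\log\tfrac1\varepsilon,\ \log\kappa\Big\}-C(\log\log\kappa)^2, \tag{6}$$
$$L_{\rm al}\ge\log_{27/4}\kappa-C\,\frac{\log^2\kappa}{\log(1/\varepsilon)}-C(\log\log\kappa)^2. \tag{7}$$

The proof is in Appendix C. As $\kappa\to\infty$ with $\log\log(1/\varepsilon)=o(\log\kappa)$, Theorems 3 and 4 give the following optimal depths.

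| Accuracy | Aligned, width $d+1$ | Width at least $2d+1$ |
|---|---|---|
| $\varepsilon=\kappa^{-o(1)}$ | $(1+o(1))\log_9\kappa$ | $(1+o(1))\log_9\kappa$ |
| $\varepsilon=\kappa^{-\gamma}$, fixed $\gamma\in(0,1]$ | $(1+\Theta(\gamma))\log_9\kappa$ | $(1+o(1))\log_9\kappa$ |
| $\varepsilon=\kappa^{-\omega(1)}$ | $(1+o(1))\log_{27/4}\kappa$ | $(1+o(1))\log_9\kappa$ |

> *In this range, aligned networks have asymptotically optimal depth if and only if $\log(1/\varepsilon)=o(\log\kappa)$.*

### 5.2 Why Can Label Updates Not Repair the Damage?

A layer that gains more than $27/4$ must overshoot, so its features vanish at some eigenvalue in $[1/\kappa,1]$. Later layers cannot act at that eigenvalue. The error nearby must therefore be suppressed by the label updates made up to that layer.

The residual has exponentially many zeros, so counting them does not bound this suppression. We restrict attention to the eigenvalues at which $G_\ell$ reaches a new maximum. On this set all earlier $G_j$ are increasing, so each label update supplies at most one zero. The erased eigenvalues are spread out, and high accuracy requires many zeros near each of them. Hence few layers can profit from overshooting, which gives (7). For (6) we also use that a zero placed at a small eigenvalue amplifies the error at larger ones.

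## 6 Discussion and Limitations

We determined the minimax risk of linear attention at every depth, and its optimal depth for least squares to within one layer. We also showed that width matters even when it does not change the degree.

Several questions remain. The lower bounds (6) and (7) require aligned value matrices and the standard readout. For arbitrary narrow networks, our results give the sharp depth constant only when $\varepsilon=\kappa^{-o(1)}$. We do not determine the constant in the middle row of the table. Theorem 2 does not give the exact optimum for Gaussian designs of finite size or other aspect ratios. Finally, all results assume noiseless labels and exact arithmetic, and they do not address whether training finds these weights.

## Appendix A: Analysis of the Global Optima

### A.1 Supporting Lemmas

We use three classical facts about a real polynomial $P$ of degree at most $N$ (Rivlin, 1990).

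- **Bernstein:** $|P'(0)|\le N\max_{[-1,1]}|P|$.
- **Markov:** $\max_J|P'|\le(2N^2/|J|)\max_J|P|$ on every compact interval $J$.
- **Chebyshev:** if $P(0)=1$, then $\max_{[1/\kappa,1]}|P|\ge1/T_N\big(\frac{\kappa+1}{\kappa-1}\big)$.

**Proof of Lemma 1.** Let $S=Z_0^\top MZ_0$, whose nonzero entries are those of $(\Sigma,X^\top y,y^\top y)$. By (1), $Z_\ell=Z_0A_\ell$, where $A_0=I$ and
$$A_{\ell+1}=A_\ell\Big(I+\sum_hQ_{\ell h}A_\ell^\top SA_\ell V_{\ell h}\Big).$$
If $A_\ell$ has degree at most $k_\ell$ in $S$, then $A_{\ell+1}$ has degree at most $3k_\ell+1=k_{\ell+1}$. The last row of $Z_L$ is $(x^\top,0,0)A_L$. ∎

**Lemma 2.** *For every $L$-layer network there is a polynomial $r$ of degree at most $k_L$, with $r(0)=1$, such that the following holds. For each $\lambda>0$, one of the two prompts $X=\sqrt\lambda\,e_1e_1^\top$, $w=\pm e_1$ has $|\hat w_1-w_1|\ge|r(\lambda)|$.*

**Proof.** On each prompt, $S$ is $\lambda$ times a constant matrix. Hence $\hat w_1=q_\pm(\lambda)$ for polynomials $q_\pm$ of degree at most $k_L$ with $q_+(0)=q_-(0)$. Take $r=\frac12\big((1-q_+)+(1+q_-)\big)$. ∎

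### A.2 Proof of Theorem 1

Lemma 2 gives $\mathcal R(f)\ge\max_{[0,1]}\lambda r(\lambda)^2$. The polynomial $s\,r(s^2)$ has degree at most $3^L$ and derivative $1$ at zero. Bernstein's inequality therefore gives $\mathcal R(f)\ge9^{-L}$.

In the Chebyshev network, $r_\ell=p_\ell$. By (2), $s_\ell=3^\ell\sqrt\lambda\,p_\ell$ satisfies $s_{\ell+1}=3s_\ell-4s_\ell^3$. If $\sqrt\lambda=\sin\theta$, then $s_\ell=\sin(3^\ell\theta)$, which proves (4). By (3), the risk on any prompt is $w^\top\Sigma\,r_L(\Sigma)^2w\le9^{-L}$. ∎

### A.3 Proof of Theorem 2

Write $k=k_L$ and $N=2k+1=3^L$.

**Part (a).** Let $\sigma_j=\sin\theta_j$, and let $o_j$ be the columns of $O$. Write $w=\sum_j(g_j/\sigma_j)o_j$, with $g\sim N(0,I)$ independent of $(U,O,\theta)$. Then
$$\Sigma=\sum_j\sigma_j^2o_jo_j^\top,\qquad X^\top y=\sum_j\sigma_jg_jo_j,\qquad y^\top y=\|g\|^2,$$
and $\mathcal L(f)=\sum_j\mathbb E(g_j-\sigma_jo_j^\top\hat w)^2$.

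Fix $j$ and condition on everything except $(\sigma_j,g_j)$. By Lemma 1, $o_j^\top\hat w$ is a combination of monomials $\sigma_j^{2\alpha}(\sigma_jg_j)^\beta g_j^{2\gamma}$ with $\alpha+\beta+\gamma\le k$. Only those with odd $\beta$ correlate with $g_j$, and for these $1\le\alpha+(\beta+1)/2\le k$. Therefore
$$\mathbb E_{g_j}\big[g_j(g_j-\sigma_jo_j^\top\hat w)\big]=r(\sigma_j^2)$$
for a polynomial $r$ of degree at most $k$ with $r(0)=1$. By Cauchy–Schwarz, the conditional loss of coordinate $j$ is at least $\mathbb E\,r(\sin^2\theta_j)^2$.

Expand $r(\sin^2\theta)=\sum_{|m|\le k}c_me^{2im\theta}$, where $\sum_m c_m=1$. This function is even and $\pi$-periodic, so its mean square on $[0,\pi/2]$ is $\sum_m|c_m|^2\ge1/N$. Thus $\mathcal L(f)\ge d/N$. The Chebyshev network has loss $d\,\mathbb E\,r_L(\sin^2\theta_1)^2$, and (4) has $c_m=1/N$ for all $m$. It therefore attains the bound.

**Part (b).** Here $\mathcal L(f)=\mathbb E\|\hat w-w\|^2$. Put $u=X^\top y=\Sigma w$, and replace $\hat w$ by its Haar average
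$$\bar w=\mathbb E_O\,O^\top\hat w(O\Sigma O^\top,Ou,y^\top y).$$
By rotation invariance and Jensen's inequality, this does not increase the loss.

The first fundamental theorem for the orthogonal group (Procesi, 1976) states that the invariant polynomials in a symmetric matrix and vectors are generated by traces of matrix powers and inner products through matrix powers. The invariant $x^\top\bar w$ is linear in $x$ and has degree at most $k$ in the other variables. Hence $\bar w\in\mathrm{span}\{\Sigma^iu:0\le i<k\}$, and
$$\mathcal L_L^\star\ge\mathbb E\min_{\deg r\le k,\ r(0)=1}w^\top r(\Sigma)^2w .$$

By the Marchenko–Pastur theorem, each $w^\top\Sigma^iw$ converges in $L^1$ to the $i$th moment of a law $\mu$. This is the law of $4\sin^2\theta$, where $\theta$ has density $\frac4\pi\cos^2\theta$ on $[0,\pi/2]$. The moment matrix of $\mu$ is positive definite, so the minimum above is continuous at these moments. Fatou's lemma gives $\liminf\mathcal L_L^\star\ge\min_r\int r^2d\mu$.

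The polynomials $q_j(4\sin^2\theta)=\cos((2j+1)\theta)/\cos\theta$ are orthonormal for $\mu$ and satisfy $q_j(0)=1$. Hence this minimum is $1/(k+1)=2/(N+1)$.

Finally, the residual of $f_L$ at $4\sin^2\theta$ is
$$\frac{\sin N\theta}{N\sin\theta}=\frac{2q_0+\dots+2q_{k-1}+q_k}{N}.$$
Its squared norm in $L^2(\mu)$ is $(4k+1)/N^2=(2N-1)/N^2$. ∎

## Appendix B: Proof of Theorem 3

Let $\zeta(\lambda)=(\kappa+1-2\kappa\lambda)/(\kappa-1)$, which maps $[1/\kappa,1]$ onto $[-1,1]$, and let $\zeta_0=\zeta(0)>1$.

**Lower bound.** Lemma 2 and Chebyshev's bound give $\mathcal E_\kappa(f)\ge1/T_{k_L}(\zeta_0)$. Since $T_k(\zeta_0)=\cosh(k\,\mathrm{arcosh}\,\zeta_0)$, the inequality $T_{k_L}(\zeta_0)\ge1/\varepsilon$ is equivalent to $L\ge L_0$.

**Upper bound.** Read a token $(x',x'',y)$ as a complex feature $x'+ix''$ together with a label. In the first $L_0$ layers, use
$$Q=\mathrm{diag}(I_{2d},0),\qquad V_\ell=-\begin{bmatrix}\mathrm{Re}(a_\ell)I&\mathrm{Im}(a_\ell)I&0\\-\mathrm{Im}(a_\ell)I&\mathrm{Re}(a_\ell)I&0\\0&0&0\end{bmatrix},\qquad a_\ell\in\mathbb C .$$
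Suppose that the complex features are $Xp_\ell(\Sigma)$ and $x^\top p_\ell(\Sigma)$. Put $|p_\ell|^2=(\mathrm{Re}\,p_\ell)^2+(\mathrm{Im}\,p_\ell)^2$. The attention scores are then $X|p_\ell|^2(\Sigma)X^\top$ and $x^\top|p_\ell|^2(\Sigma)X^\top$. With $G_\ell=\lambda|p_\ell|^2$, it follows that
$$p_{\ell+1}=(1-a_\ell G_\ell)p_\ell,\qquad G_{\ell+1}=G_\ell\,|1-a_\ell G_\ell|^2 .$$

Let $\tau_\ell=T_{3^\ell}(\zeta_0)>1$. We maintain the identity
$$G_\ell=\gamma_\ell\big(\tau_\ell-T_{3^\ell}(\zeta)\big),\qquad\gamma_\ell>0 .$$
It holds at $\ell=0$ with $\gamma_0=(\kappa-1)/(2\kappa)$. For $\tau>1$ and real $v$,
$$T_3(\tau)-T_3(\tau-v)=v\,(12\tau^2-3-12\tau v+4v^2)=(12\tau^2-3)\,v\,|1-\alpha(\tau)v|^2,$$
where
$$\alpha(\tau)=\frac{6\tau+i\sqrt{12(\tau^2-1)}}{12\tau^2-3}.$$
Take $v=G_\ell/\gamma_\ell$ and $a_\ell=\alpha(\tau_\ell)/\gamma_\ell$. Since $T_3\circ T_{3^\ell}=T_{3^{\ell+1}}$, the identity persists with $\gamma_{\ell+1}=\gamma_\ell/(12\tau_\ell^2-3)$.

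The last layer has index $\ell=L_0$. It uses the same $Q$, and $V=-\mathrm{diag}\big(0_{2d},1/(\gamma_\ell\tau_\ell)\big)$. This gives
$$w-\hat w=T_{3^\ell}(\zeta(\Sigma))\,w/\tau_\ell .$$
Since $3^{L_0}\ge k_{L_0}$, the relative error is at most $\varepsilon$. ∎

## Appendix C: Analysis of Aligned Networks

### C.1 Proof of the Upper Bound (5)

The first term follows from (4). For the second we use the scaling of Chen and Chow (2014), with $b_\ell=0$ until the last layer.

Suppose that $G_\ell$ maps $[1/\kappa,1]$ into $[\delta\mu,\mu]$. Put $l=\sqrt\delta$ and $q=1+l+l^2$, and take $a_\ell=1/(q\mu)$. The function $s-s^3/q$ is concave on $[l,1]$, equals $l(1+l)/q$ at both ends, and is at most $\sqrt{4q/27}$. So the ratio $\delta$ is replaced by
$$\delta'=\frac{27\,l^2(1+l)^2}{4q^3},\qquad\text{for which}\qquad 1-\delta'=\frac{(1-l)^2(2+5l+2l^2)^2}{4q^3}.$$
From $q\le(1+l)^2$ and $q^{3/2}\ge1+\frac32l$, respectively, we get
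$$\delta'\ge\tfrac{27}4\,\delta\,e^{-4\sqrt\delta},\qquad 1-\delta'\le(1-\delta)^2 .$$

While $\delta\le1/2$, the second inequality gives $\delta'\ge\frac32\delta$, so these values of $\sqrt\delta$ sum to at most $4$. The first inequality then gives $\delta\ge1/2$ after $\log_{27/4}\kappa+C$ layers. After $\lceil\log_2\log_2(1/\varepsilon)\rceil$ more layers, $1-\delta\le\varepsilon$. A final layer with $b=1/\mu$ gives $|r_L|\le\varepsilon$. ∎

### C.2 Supporting Lemmas

**Lemma 3 (Reduction to scalars).** *If an aligned $L$-layer network has $\mathcal E_\kappa\le\varepsilon$, then there are reals $a_\ell,b_\ell$ for which (2) gives $|r_L|\le\varepsilon$ on $[1/\kappa,1]$.*

**Proof.** Let $v$ be a unit vector with $v^\top B_{\ell h}=\gamma_{\ell h}v^\top$ for all $\ell,h$. Set
$$q_{\ell h}=(v^\top,0)\,Q_{\ell h}\,(v^\top,0)^\top,\qquad a_\ell=-\sum_hq_{\ell h}\gamma_{\ell h},\qquad b_\ell=-\sum_hq_{\ell h}\delta_{\ell h}.$$
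Take $X=\sqrt\lambda\,e_1v^\top$, $w=tv$ and $x=v$, and let $t\to0$. The zero rows stay zero. We claim that the first row $z$ and the query row $z'$ of $Z_\ell$ are
$$z=\big(\sqrt\lambda\,p_\ell v^\top+O(t),\ \ t\sqrt\lambda\,r_\ell+O(t^2)\big),\qquad z'=\big(p_\ell v^\top+O(t),\ \ t(r_\ell-1)+O(t^2)\big).$$
This holds at $\ell=0$. If it holds at layer $\ell$, the scores of $z$ and $z'$ against $z$ in head $h$ are $q_{\ell h}G_\ell+O(t)$ and $q_{\ell h}\sqrt\lambda\,p_\ell^2+O(t)$. The value is
$$zV_{\ell h}=\big(\gamma_{\ell h}\sqrt\lambda\,p_\ell v^\top+O(t),\ \ \delta_{\ell h}t\sqrt\lambda\,r_\ell+O(t^2)\big).$$
Summing over the heads proves the claim at layer $\ell+1$. Finally, $\varepsilon\ge|f-x^\top w|/|t|\to|r_L(\lambda)|$. ∎

The next lemma says that $L$ factors with one zero each cannot suppress many separated points.

**Lemma 4.** *Let $\Lambda\ge1$ and $J\ge61\sqrt\Lambda\,\log(142L\Lambda)$. Consider at most $L$ real sequences $u_j(1),\dots,u_j(J)$, each with increments at least $1/6$. Suppose that $F_j(i)=\log|1-e^{u_j(i)}|\ge-\Lambda$ for all $i,j$. Then $\sum_jF_j(i)\ge-1$ for some $i$.*

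**Proof.** Let $A=\lceil60\sqrt\Lambda\rceil$ and $\pi_i=e^{-(i-1)/A}$. Fix $j$. Let $i_0$ be the first index with $u_j(i_0)\ge0$, or $J+1$ if there is none. We split $\sum_i\pi_iF_j(i)$ into three parts.

- For $i=i_0-1-m$ with $m\ge1$, we have $F_j(i)\ge\log(1-e^{-m/6})\ge-7e^{-m/6}$. Since $A\ge60$, these terms sum to at least $-44\pi_{i_0}$.
- The at most seven terms with $i_0-1\le i\le i_0+5$ sum to at least $-8\Lambda\pi_{i_0}$.
- For $i=i_0+m$ with $m\ge6$, we have $F_j(i)\ge\log(e^{m/6}-1)\ge m/12$.

If $i_0+A\le J$, the third part is at least $\pi_{i_0}A^2/(24e)\ge52\Lambda\pi_{i_0}$, so the whole sum is nonnegative. Otherwise $\pi_{i_0}\le e^{1-J/A}$, and the sum is at least $-52\Lambda e^{1-J/A}\ge-1/L$.

Summing over $j$ gives $\sum_i\pi_i\sum_jF_j(i)\ge-1$. Since $\sum_i\pi_i\ge1$, the claim follows. ∎

**Running maxima.** From now on, fix reals $a_j,b_j$ such that
$$|r_L|=\prod_{j<L}|1-b_jG_j|\le\varepsilon\le\tfrac14\quad\text{on }I=[1/\kappa,1].$$
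Factors with $b_j\le0$ are at least $1$. They are ignored whenever $\log b_j$ appears. Define
$$\Phi_j(\lambda)=\max_{[0,\lambda]}G_j,\qquad t_j=a_j\Phi_j,\qquad g_j=(\log\Phi_j)'.$$
Each $\Phi_j$ is positive, continuous, nondecreasing and piecewise polynomial on $(0,1]$. Statements about derivatives exclude finitely many points. By a change of variables, for every interval $E$,
$$\int_{\{\lambda\in I:\ \log\Phi_j(\lambda)\in E\}}g_j\,d\lambda\le|E|, \tag{8}$$
with equality when $E\subseteq\log\Phi_j(I)$.

Since $G_j([0,\lambda])=[0,\Phi_j(\lambda)]$, we have $\Phi_{j+1}=\max_{0\le u\le\Phi_j}u(1-a_ju)^2$. For $a_j>0$, this cubic has a local maximum at $1/(3a_j)$ and regains that value at $4/(3a_j)$. Therefore
$$g_{j+1}=\chi(t_j)\,g_j,\qquad\chi(t)=\begin{cases}0,&\frac13<t<\frac43,\\[2pt] \frac{1-3t}{1-t},&\text{otherwise.}\end{cases} \tag{9}$$
We have $0\le\chi\le9$. Also $\chi\ge3$ on $[\frac43,\infty)$, and $\chi(t)=1+2|t|/(1+|t|)$ for $t\le0$. Moreover,
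$$\int_0^{1/3}(1-\chi)\frac{dt}t=\log\tfrac94,\qquad\int_0^\infty(1-\chi)_+\frac{dt}t=\log9. \tag{10}$$

Call $\lambda$ an *$\ell$-record* if $\Phi_\ell(\lambda')<\Phi_\ell(\lambda)$ for all $\lambda'<\lambda$. Every point with $g_\ell>0$ is an $\ell$-record. For $j\le\ell$, $\Phi_\ell$ is a function of $\Phi_j$. Hence an $\ell$-record is also a $j$-record, and $G_j=\Phi_j$ there.

**Measuring progress.** Let $m_j=\min_{i\le j}g_i$, and let $\nu_j$ be the measure $m_j\,d\lambda$ on $I$. These measures decrease with $j$, and $\nu_0(I)=\log\kappa$. Define
$$\Delta_j=\nu_j(I)-\nu_{j+1}(I),\qquad W=\sum_{j<L}(\log9-\Delta_j).$$
Within $I$, define the intervals
$$P_j^-=\{\tfrac13<t_j\le1\},\qquad P_j^+=\{1<t_j<\tfrac43\},\qquad P_j=P_j^-\cup P_j^+,$$
and let $\beta_j=\nu_j(P_j^+)$. The function $\Phi_{j+1}$ is constant near each point of $P_j$. Hence $P_j$ contains no $(j+1)$-record, and $\nu_{j+1}(P_j)=0$.

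**Lemma 5 (Progress per layer).** *For each $j<L$,*
$$\Delta_j\le\log\tfrac94+\nu_j(P_j^-)+\beta_j,\qquad\nu_j(P_j^-)\le\log3,\qquad\beta_j\le\log\tfrac43 .$$
*In particular, $\Delta_j\le\log 9$. Moreover, $\sum_{j<L}\Delta_j\ge\log\kappa-C\log^2(2L)$.*

**Proof.** By (9), $m_j-m_{j+1}=(m_j-\chi(t_j)g_j)_+$. This equals $m_j$ on $P_j$. It is at most $(1-\chi(t_j))g_j$ where $0<t_j\le1/3$, and it vanishes elsewhere. The first three bounds now follow from (8) and (10).

For the last claim we must bound $s=\nu_L(I)$, and we may assume $s\ge1$. Split $I$ into $\lfloor s\rfloor$ consecutive intervals, each of $\nu_L$-mass at least $1$. By (8), the set where $|\log(b_j\Phi_j)|<1/(4L)$ for some $j<L$ has mass at most $1/2$. In every second interval, choose an $L$-record outside this set.

This gives at least $(s-1)/2$ points. They are $1$-separated in each $\log\Phi_j$, and every factor $|1-b_jG_j|$ is at least $1/(8L)$ at each of them. Since $\varepsilon<1/e$, Lemma 4 with $\Lambda=\log(8L)$ forces $s\le C\log^2(2L)$. ∎

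Call layer $\ell$ *fast* if $\Delta_\ell>\log\frac{27}4$, and *tight* if $\Delta_\ell\ge\log9-\frac1{10}$. By Lemma 5, a fast layer has $\beta_\ell>0$ and $\nu_\ell(P_\ell^-)>\log\frac94$. A tight layer is fast and has $\beta_\ell>1/6$.

**Lemma 6 (Witnesses).** *Let $\ell$ be fast. Suppose that $\Gamma\ge1$ and that $g_\ell\le\Gamma g_j$ on $\{t_\ell\le1\}$ for all $j\le\ell$. Then there is an $\ell$-record $\lambda_\ell\in P_\ell^-$ at which*
$$\prod_{\ell<j<L}|1-b_jG_j|\ge\frac12,\qquad|1-b_jG_j|\ge\frac1{200\,L\,\Gamma\,9^{L-\ell}}\quad\text{for all }j\le\ell .$$
*The part of $P_\ell$ to the left of $\lambda_\ell$ has $\nu_\ell$-mass greater than $2/3$.*

**Proof.** Since $\ell$ is fast, $a_\ell>0$ and $t_\ell(I)\supseteq[4/9,1]$. By (2), the product $\prod_{j>\ell}(1-b_jG_j)$ equals $\rho(a_\ell G_\ell)$ for a polynomial $\rho$ of degree at most $N=3^{L-\ell}$. We have $\rho(1)=1$, because $a_\ell G_\ell=1$ makes every later $G_j$ vanish.

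By Markov's inequality, $[0.9,1]$ has a subinterval of length $1/(40N^2)$ on which $|\rho|\ge1/2$. By (8), its preimage in $I$ under $t_\ell$ has mass at least $1/(40N^2)$ for the measure $g_\ell\,d\lambda$.

Let $\tau=1/(100L\Gamma N^2)$. Within this preimage, the points where $|\log(b_j\Phi_j)|<\tau$ for some $j\le\ell$ have mass at most $2\tau\Gamma L=1/(50N^2)$. Choose $\lambda_\ell$ among the remaining points, with $g_\ell(\lambda_\ell)>0$. It is an $\ell$-record, so each factor with $j\le\ell$ is at least $1-e^{-\tau}\ge\tau/2$.

Finally, $t_\ell(\lambda_\ell)\ge0.9$. The mass to its left therefore exceeds $\log\frac94-\log\frac{10}9>\frac23$. ∎

By (9), $\Gamma=9^L$ is always admissible. Tight layers admit a value that depends only on $W$.

**Lemma 7 (Distortion).** *If $\ell$ is tight, Lemma 6 applies with $\Gamma=e^{7W}$.*

**Proof.** Put $e_i=g_i-m_i$ and
$$d_i=(1-\chi(t_i))_+\,g_i-(m_i-m_{i+1})\ \ge0 .$$
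By (10), $\int_Id_i\le\log9-\Delta_i$. By (9), $e_{i+1}-e_i=(\chi(t_i)-1)_+\,g_i-d_i$. On $P_\ell^+$ we have $e_0=e_{\ell+1}=0$. Summing over $i\le\ell$ and using $g_i\ge m_\ell$ gives
$$\int_{P_\ell^+}\sum_{i\le\ell}(\chi(t_i)-1)_+\,d\nu_\ell\le W .$$
Since $\beta_\ell>1/6$, the integrand is at most $6W$ at some $\lambda'\in P_\ell^+$.

Suppose $t_\ell(\lambda)\le1$. Then $\lambda<\lambda'$, so $t_i(\lambda)$ has the sign of $t_i(\lambda')$ and is no larger in absolute value. If $\chi(t_i(\lambda))>1$, then either $t_i(\lambda)<0$ or $t_i(\lambda)\ge4/3$. In both cases
$$\log\chi(t_i(\lambda))\le1.1\,\big(\chi(t_i(\lambda'))-1\big).$$
The first case uses the monotonicity of $\chi$ on the negative axis. The second uses $\log9<2.2$ and $\chi\ge3$. Multiplying (9) over $j\le i<\ell$ gives $g_\ell(\lambda)\le e^{7W}g_j(\lambda)$. ∎

### C.3 Proof of the Lower Bound (7)

By Lemma 3, it suffices to work in the scalar setting above. Both (6) and (7) are trivial if $L>\log\kappa$, so assume $L\le\log\kappa$. Then $\log(2L)\le C\log\log\kappa$.

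**Step 1: each fast layer needs many nearby zeros.** Choose witnesses $\lambda_\ell$ for all fast layers, using $\Gamma=9^L$. Every factor with $j\le\ell$ is then at least $e^{-10L}$ at $\lambda_\ell$. Define the intervals
$$H_j=\{\lambda\in I:\ |\log(b_j\Phi_j(\lambda))|\le1/3\},$$
with $H_j=\emptyset$ if $b_j\le0$. By (8), $\nu_j(H_j)\le2/3$. Outside $H_j$ we have $|1-b_j\Phi_j|\ge1/4$.

Let $N_\ell=\#\{j\le\ell:\lambda_\ell\in H_j\}$. Evaluating $r_L$ at $\lambda_\ell$ gives $\varepsilon\ge\frac12\,4^{-L}e^{-10LN_\ell}$, and so
$$\log(1/\varepsilon)\le3L+10LN_\ell . \tag{11}$$

**Step 2: each zero serves few fast layers.** We claim that, for each $j$,
$$\sum_{\ell\ge j\text{ fast}:\ \lambda_\ell\in H_j}\beta_\ell\ \le\ 1 . \tag{12}$$
Let $\ell<\ell'$ both occur in this sum. The part of $P_\ell$ to the left of $\lambda_\ell$ has $\nu_j$-mass greater than $2/3$, so it is not contained in $H_j$. As both sets are intervals, $P_\ell$ contains every point of $H_j$ to the left of $\lambda_\ell$.

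The point $\lambda_{\ell'}\in H_j$ is an $(\ell+1)$-record, so it lies outside $P_\ell$. It must therefore lie to the right of $P_\ell$. Hence $P_\ell^+\subseteq H_j$, and
$$\beta_\ell\le\nu_\ell(H_j)-\nu_{\ell+1}(H_j).$$
All terms of (12) except the last thus sum to at most $\nu_j(H_j)\le2/3$. The last term is at most $\log\frac43<\frac13$. This proves (12).

**Step 3: double counting.** Summing (12) over $j$ gives $\sum_{\ell\text{ fast}}\beta_\ell N_\ell\le L$. If $\log(1/\varepsilon)\ge6L$, then (11) gives $N_\ell\ge\log(1/\varepsilon)/(20L)$, and so
$$\sum_{\ell\text{ fast}}\beta_\ell\le\frac{20L^2}{\log(1/\varepsilon)}.$$
If $\log(1/\varepsilon)<6L$, the same bound holds because the left side is at most $L$.

By Lemma 5, a fast layer has $\Delta_\ell\le\log\frac{27}4+\beta_\ell$. Every other layer has $\Delta_\ell\le\log\frac{27}4$. Therefore
$$\log\kappa-C\log^2(2L)\le\sum_\ell\Delta_\ell\le L\log\tfrac{27}4+\frac{20L^2}{\log(1/\varepsilon)} .$$
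Since $L\le\log\kappa$, this gives (7). ∎

### C.4 Proof of the Lower Bound (6)

Let $K=\lceil20W+C_0\log^2(2L)\rceil$, where $C_0$ is a sufficiently large absolute constant. We first show that
$$K\le L\quad\Longrightarrow\quad\log(1/\varepsilon)\le24K+322 . \tag{13}$$
Assume $K\le L$. Call the last $K$ layers *late* and the others *early*.

**Step 1: there are many separated witnesses.** At most $10W\le K/2$ layers fail to be tight, so at least $K/2$ late layers are tight. Choose their witnesses using Lemmas 6 and 7. At $\lambda_\ell$, every factor with $j\le\ell$ is at least
$$\big(200L\,e^{7W}9^K\big)^{-1}\ge e^{-3K}.$$

Let $\ell<\ell'$ be two of these layers. Then $\lambda_{\ell'}\notin P_\ell$, while $P_\ell$ has $\nu_\ell$-mass greater than $1/6$ on each side of $\lambda_\ell$. Hence
$$|\log\Phi_j(\lambda_\ell)-\log\Phi_j(\lambda_{\ell'})|\ge1/6\qquad\text{for all }j\le\ell . \tag{14}$$

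**Step 2: late label updates.** Define the *cost* of $\lambda_\ell$ as
$$\sum_{j\le\ell,\ j\text{ late}}\big(-\log|1-b_jG_j(\lambda_\ell)|\big)_+ .$$
Fix a late $j$ with $b_j>0$. By (14), the numbers $\log(b_j\Phi_j(\lambda_\ell))$ with $\ell\ge j$ are $1/6$-separated. The closest one on each side of zero contributes at most $3K$ to the costs. The others together contribute at most $2\sum_{m\ge1}7e^{-m/6}<80$.

The total cost is thus at most $K(6K+80)$, and the average cost is at most $12K+160$. So at least $K/4$ witnesses have cost at most $24K+320$.

**Step 3: early label updates.** Sort these witnesses in increasing order. Apply Lemma 4 to the early factors, with $u_j=\log(b_j\Phi_j)$ and $\Lambda=3K$. The increments are at least $1/6$ by (14). The condition $K/4\ge61\sqrt{3K}\log(426LK)$ holds because $C_0\log^2(2L)\le K\le L$.

At one of these witnesses, the early factors therefore have product at least $1/e$. The factors with $j>\ell$ have product at least $1/2$ there, by Lemma 6. Hence
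$$\varepsilon\ge\tfrac12\,e^{-1}e^{-24K-320},$$
which proves (13).

**Step 4: conclusion.** Whether or not $K\le L$, we now have
$$\min\{\log(1/\varepsilon),L\}\le C\big(W+\log^2(2L)\big).$$
By Lemma 5,
$$0\le W\le L\log9-\log\kappa+C\log^2(2L).$$
In particular, $\log\kappa\le L\log9+C\log^2(2L)$. Combining these bounds gives
$$c\,\min\{\log(1/\varepsilon),\log\kappa\}\le L-\log_9\kappa+C\log^2(2L).$$
Since $\log(2L)\le C\log\log\kappa$, this is (6), and the proof of Theorem 4 is complete. ∎
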